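\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,mathrsfs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sy}{\mathbb{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathscr{F}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\fR}{\mathfrak{R}}
\newcommand{\mat}[1]{\begin{bmatrix}#1\end{bmatrix}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\adj}{adj}

\title{Inverse optimal control from trajectory endpoints\\ for discrete-time indefinite linear-quadratic systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

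\begin{document}
\maketitle

\begin{abstract}
Inverse Optimal Control (IOC) usually recovers an objective function from recorded trajectories. We ask whether it is enough to know where each demonstration starts, where it ends, and how long it takes. The setting is discrete-time finite-horizon linear-quadratic control with a random planning horizon, a unit control weight, and a known controllable system whose system matrix is invertible. We show that the answer depends on the sign and the rank of the state weight. If the horizons are at least as long as the controllability index $\mu$, then the start-to-end maps of two consecutive horizons identify every positive semi-definite weight and almost every well-posed weight. Three identify every nonsingular well-posed weight, and $\mu+2$ identify every well-posed weight. Conversely, one horizon can fail for positive definite weights, two can fail for negative definite weights, and for singular weights no fixed number works for all systems. For almost every well-posed weight with two horizons, and in the cases with three and $\mu+2$ horizons, we give a closed-form estimator. It needs the covariance of the observation noise but not that of the process noise. It is strongly consistent, and asymptotically normal under finite fourth moments.
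\end{abstract}

\section{Introduction}\label{sec:intro}

Purposeful motion is often modelled as the solution to an optimal control problem. Such a model predicts behavior in new situations only if its objective function is right, and the objective is rarely known in advance. Inverse Optimal Control (IOC), which goes back to Kalman \cite{kalman}, infers it from demonstrations by an expert.

The finite-horizon linear-quadratic case is well understood when whole trajectories are available. Uniqueness of the cost is studied in \cite{jean} in continuous time and in \cite{zuh} in discrete time, and unknown dynamics are considered in \cite{geadah,yuni}. The work closest to ours is that of Zhang and Ringh \cite{zr}, who allow an indefinite state weight and a random planning horizon. They characterize the well-posed costs, prove that the full sequence of closed-loop matrices determines the cost, and construct a consistent convex estimator that uses every state of every demonstration.

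Less complete data have also been considered. The methods in \cite{jin21,qu} use contiguous fragments of trajectories, and \cite{jin23} fits an objective to sparse keyframes by local optimization. When only the first action of each plan is seen, as in receding-horizon control, at most $mn$ parameters of a quadratic cost can be identified for a system with $n$ states and $m$ inputs \cite{jlf}. Inverse optimal transport \cite{stuart} does use origin--destination data, but it estimates a static cost between the two ends.

Many records of motion, such as trip logs or entry and exit registrations, contain only an origin, a destination and a duration. To our knowledge, it has not been asked whether such data determine a linear-quadratic running cost. The model in \cite{zr} suggests the question. There, the variation of the horizon is a difficulty that the estimator has to accommodate. We show that it can replace the observations along the way.

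Our contributions are the following.
\begin{enumerate}
\item For a known controllable system with invertible system matrix, and for horizons that are not too short, we prove that the start-to-end maps of two consecutive horizons identify every positive semi-definite state weight and almost every well-posed one. Three identify every nonsingular well-posed weight. These numbers do not depend on the dimension. In general $\mu+2$ suffice, where $\mu$ is the controllability index.
\item We prove that the numbers two and three cannot be lowered for the positive semi-definite and the nonsingular class, respectively, and that the number needed for singular weights can grow linearly in $\mu$. In particular, two different evaders (negative definite weights) can have the same start-to-end maps at two consecutive horizons of sufficient length, whereas two different regulators cannot.
\item Except for those positive semi-definite weights that satisfy a resonance condition, the proofs yield closed-form estimators. We show that these are strongly consistent and, under finite fourth moments, asymptotically normal. They require neither the process noise covariance nor a bound on the parameters.
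\end{enumerate}

Section~\ref{sec:problem} states the problem, and Section~\ref{sec:forward} derives how the start-to-end map changes with the horizon. Section~\ref{sec:ident} contains the identifiability results. The estimator is constructed and analyzed in Section~\ref{sec:alg}. Section~\ref{sec:examples} gives two examples and Section~\ref{sec:conclusion} concludes. The longest construction is placed in the Appendix.

\textit{Notation:} $\Sy^n$ is the space of real symmetric $n\times n$ matrices, $\preceq$ is the Loewner order, $\sym X=(X+X^T)/2$, and $\adj X$ is the adjugate of $X$. We write $i:j$ for $i,i+1,\ldots,j$. Random elements are set in bold.

\section{Problem formulation}\label{sec:problem}

We use the model of \cite{zr}, but start the clock when the agent starts to act and let the horizon $\bm N$ count control steps. It is thus one less than the horizon in \cite{zr}. Given a realization $(x_0,j)$ of $(\bm x_0,\bm N)$, the agent chooses a state feedback policy that solves
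\begin{equation}\label{eq:forward}
\begin{aligned}
\min\quad &\E\sum_{t=1}^{j}\Big(\tfrac12\bm x_t^TQ\bm x_t+q^T\bm x_t+\tfrac12\|\bm u_{t-1}\|^2\Big)\\
\text{s.t.}\quad &\bm x_{t+1}=A\bm x_t+B\bm u_t+d+\bm w_t,\qquad t=0:j-1.
\end{aligned}
\end{equation}
Here $A\in\R^{n\times n}$, $B\in\R^{n\times m}$ and $d\in\R^n$ are known, while $Q\in\Sy^n$ and $q\in\R^n$ are unknown. The cost of the initial state is omitted, since it does not affect the policy. We write $G=BB^T$ and $\mathcal B_j=[A^{j-1}B,\ldots,AB,B]$.

\begin{assumption}[System]\label{ass:system}
The pair $(A,B)$ is controllable, $A$ is invertible, and $B$ has full column rank.
\end{assumption}

The controllability index $\mu\le n$ is the least $j$ for which $\mathcal B_j$ has rank $n$.

Since $Q$ may be indefinite, \eqref{eq:forward} need not have a solution. Index the Riccati iteration by the number of remaining steps:
\begin{equation}\label{eq:riccati}
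P_1=Q,\quad \fR_j=I+B^TP_jB,\quad F_j=A-B\fR_j^{-1}B^TP_jA,\quad P_{j+1}=Q+A^TP_jF_j.
\end{equation}
By \cite[Thm.~3.1 and Prop.~3.4]{zr}, problem \eqref{eq:forward} is solvable for all initial states and all horizons $j\le\nu$ if and only if $\fR_j\succ0$ for $j=1:\nu$. The optimal policy is then unique and affine, it is the same as in the absence of noise, and $F_j$ is the closed-loop matrix when $j$ steps remain.

The matrices $\fR_j$ are the pivots obtained by eliminating the inputs, last one first, from the quadratic form
\[
\Hs_\nu(u;Q)=\sum_{t=1}^{\nu}\big(x_t^TQx_t+\|u_{t-1}\|^2\big),\qquad x_0=0,\quad x_{t+1}=Ax_t+Bu_t .
\]
The well-posed weights therefore form the open convex set
\[
\F_\nu=\{Q\in\Sy^n\mid \Hs_\nu(\,\cdot\,;Q)\text{ is positive definite}\}.
\]
It contains all positive semi-definite matrices, and $\F_\nu\subset\F_j$ for $j\le\nu$.

From each demonstration we observe only
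\begin{equation}\label{eq:data}
\bm N,\qquad \bm y_{\rm s}=\bm x_0+\bm v_{\rm s},\qquad \bm y_{\rm e}=\bm x_{\bm N}+\bm v_{\rm e}.
\end{equation}

\begin{assumption}[Noise]\label{ass:noise}
The random elements $(\bm x_0,\bm N),\bm v_{\rm s},\bm v_{\rm e},\bm w_0,\bm w_1,\ldots$ are mutually independent. The initial state and the noise terms have finite second moments, the noise terms have mean zero, and $\Sigma_v=\cov(\bm v_{\rm s})$ is known.
\end{assumption}

\begin{assumption}[Consecutive horizons]\label{ass:horizons}
There are integers $\nu\ge k\ge\max\{\mu,2\}$ such that $Q\in\F_\nu$, and such that $\mathbb P(\bm N=j)>0$ and $\cov(\bm x_0\mid\bm N=j)\succ0$ for $j=k-1:\nu$. We denote the number of these horizons by $r=\nu-k+2$.
\end{assumption}

Some lower bound on the horizons is unavoidable. If $\nu<\mu$, there is a vector $v\neq0$ with $v^T\mathcal B_\nu=0$, and $Q$ and $Q+vv^T$ give the same policy for all horizons up to $\nu$.

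\begin{problem}[IOC from endpoints]\label{prob}
Find how large $r$ must be for the data \eqref{eq:data} to determine $(Q,q)$, and estimate $(Q,q)$ from $M$ independent copies of \eqref{eq:data}.
\end{problem}

\section{Forward problem analysis}\label{sec:forward}

Throughout this section, Assumption~\ref{ass:system} holds, $Q\in\F_\nu$ and $1\le j\le\nu$.

\subsection{The endpoint map}

Since the optimal policy is affine, on the event $\bm N=j$ we have
\begin{equation}\label{eq:regression}
\bm x_j=\Phi_j\bm x_0+\phi_j+\bm e_j,\qquad \Phi_j=F_1F_2\cdots F_j,
\end{equation}
where $\bm e_j$ is a linear function of $\bm w_{0:j-1}$. We call $(\Phi_j,\phi_j)$ the \emph{endpoint map} of horizon $j$.

To study this map, remove the noise from \eqref{eq:forward} and add a term $-\eta^Tx_j$ to the objective. The resulting problem is strictly convex in the inputs, so its solution is characterized by the dynamics together with
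\begin{equation}\label{eq:stationary}
u_{t-1}=-B^T\lambda_t\ \ (t\le j),\qquad
\lambda_t=Qx_t+q+A^T\lambda_{t+1}\ \ (t<j),\qquad
\lambda_j=Qx_j+q-\eta .
\end{equation}
Identifying $\Hs_j$ with its matrix, the optimal terminal state is
\begin{equation}\label{eq:tilt}
x_j=\Phi_jx_0+\phi_j+\Gamma_j\eta,\qquad \Gamma_j=\mathcal B_j\Hs_j^{-1}\mathcal B_j^T\succeq0 .
\end{equation}
For $j\ge\mu$ we have $\Gamma_j\succ0$ and
\begin{equation}\label{eq:variational}
x^T\Gamma_j^{-1}x=\min\{\Hs_j(u;Q)\mid \mathcal B_ju=x\}.
\end{equation}
We set $\Phi_0=I$, $\phi_0=0$ and $\Gamma_0=0$.

\subsection{Dependence on the planning horizon}

A horizon can be lengthened by adding a step at the end or at the beginning. The next proposition records both computations.

\begin{proposition}\label{prop:recursions}
The matrices $\Phi_j$ are invertible. Define
\begin{equation}\label{eq:TC}
T_j=\Phi_j\Phi_{j-1}^{-1}A^{-1},\qquad C_j=\Phi_jA^{-1}G\Phi_{j-1}^T .
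\end{equation}
Then
\begin{subequations}
\begin{align}
\Gamma_j&=T_j(A\Gamma_{j-1}A^T+G),\label{eq:back}\\
\Gamma_jQ&=I-T_j,\label{eq:Q}\\
\Gamma_jq&=T_j(A\phi_{j-1}+d)-\phi_j,\label{eq:q}\\
\Gamma_j-\Gamma_{j-1}&=C_j=\Phi_{j-1}B\fR_j^{-1}B^T\Phi_{j-1}^T.\label{eq:front}
\end{align}
\end{subequations}
\end{proposition}

\begin{proof}
By \eqref{eq:stationary}, the first $j-1$ steps of the solution solve the problem of horizon $j-1$ with $\eta$ replaced by $-A^T\lambda_j$. Hence $x_{j-1}=\Phi_{j-1}x_0+\phi_{j-1}-\Gamma_{j-1}A^T\lambda_j$. Insert this in $x_j=Ax_{j-1}-G\lambda_j+d$ and put $Z_j=A\Gamma_{j-1}A^T+G$. This gives
\[
(I+Z_jQ)x_j=A\Phi_{j-1}x_0+A\phi_{j-1}+d+Z_j(\eta-q).
\]
Compare coefficients with \eqref{eq:tilt}. The terms in $x_0$ give $(I+Z_jQ)\Phi_j=A\Phi_{j-1}$. By induction $\Phi_j$ is invertible, and $T_j=(I+Z_jQ)^{-1}$. The terms in $\eta$ give $\Gamma_j=T_jZ_j$, which is \eqref{eq:back} and implies \eqref{eq:Q}. The constant terms give \eqref{eq:q}.

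For \eqref{eq:front}, let $x_0=d=q=0$. Given $x_1$, the optimal value of the last $j-1$ steps equals $\frac12x_1^T(P_j-Q)x_1$ at $\eta=0$, and its gradient in $\eta$ is $-\Phi_{j-1}x_1-\Gamma_{j-1}\eta$. Thus $u_0$ minimizes $\frac12u_0^T\fR_ju_0-\eta^T\Phi_{j-1}Bu_0$, and
\[
\Gamma_j\eta=\Phi_{j-1}Bu_0+\Gamma_{j-1}\eta=\big(\Phi_{j-1}B\fR_j^{-1}B^T\Phi_{j-1}^T+\Gamma_{j-1}\big)\eta .
\]
Finally, \eqref{eq:riccati} gives $F_jA^{-1}B=B\fR_j^{-1}$, so $\Phi_{j-1}B\fR_j^{-1}=\Phi_jA^{-1}B$.
\end{proof}

\begin{remark}
These identities are classical in another guise. Equation \eqref{eq:back} is the covariance recursion of a Kalman filter, and \eqref{eq:front} is an increment formula of Chandrasekhar type \cite{morf}. The idea of adding a layer at either end comes from the scattering approach to Riccati equations \cite{friedlander}. What matters for the inverse problem is that $T_j$ and $C_j$ can be computed from two consecutive endpoint maps, without knowing $Q$.
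\end{remark}

\section{Identifiability analysis}\label{sec:ident}

Let $\tilde{\bm y}_{\rm s}=[\bm y_{\rm s}^T,1]^T$. By \eqref{eq:regression} and Assumption~\ref{ass:noise},
\begin{equation}\label{eq:moments}
\E[\bm y_{\rm e}\tilde{\bm y}_{\rm s}^T\mid\bm N=j]=\mat{\Phi_j&\phi_j}\Big(\E[\tilde{\bm y}_{\rm s}\tilde{\bm y}_{\rm s}^T\mid\bm N=j]-\diag(\Sigma_v,0)\Big).
\end{equation}
The last factor is the conditional second moment of $[\bm x_0^T,1]^T$, which is positive definite by Assumption~\ref{ass:horizons}. The distribution of the data therefore determines the endpoint maps for $j=k-1:\nu$. Conversely, when there is no process noise, that distribution depends on the cost only through the endpoint maps of the horizons that occur.

We say that $(Q,q)$ is \emph{identified} if no other pair in $\F_\nu\times\R^n$ has the same endpoint maps for $j=k-1:\nu$. The competing weight is only required to be well-posed. Its sign and rank are arbitrary.

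\subsection{Sufficient numbers of horizons}

By \eqref{eq:Q} and \eqref{eq:q}, it is enough to find the positive definite matrix $\Gamma_k$. By Proposition~\ref{prop:recursions}, $X=\Gamma_k$ solves the linear equations
\begin{subequations}\label{eq:linear}
\begin{align}
X-T_kAXA^T&=T_k(G-AC_kA^T),\label{eq:L1}\\
X-T_{k+1}AXA^T&=T_{k+1}G-C_{k+1},\label{eq:L2}\\
T_kX-XT_k^T&=0.\label{eq:L3}
\end{align}
\end{subequations}
Here \eqref{eq:L2} requires $r\ge3$, and \eqref{eq:L3} holds because $T_k\Gamma_k=\Gamma_k-\Gamma_kQ\Gamma_k$. We call $Q$ \emph{nonresonant} if no eigenvalue of $F_k$ is the reciprocal of an eigenvalue of $A$.

\begin{lemma}\label{lem:linear}
Let Assumptions~\ref{ass:system} and \ref{ass:horizons} hold. If $Q$ is nonresonant, then $\Gamma_k$ is the only solution of \eqref{eq:L1}. If $r\ge3$ and $Q$ is nonsingular, then $\Gamma_k$ is the only symmetric solution of \eqref{eq:linear}.
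\end{lemma}

\begin{proof}
The matrix $T_kA=\Phi_{k-1}F_k\Phi_{k-1}^{-1}$ is similar to $F_k$. The eigenvalues of the map $X\mapsto T_kAXA^T$ are therefore the products of an eigenvalue of $F_k$ and an eigenvalue of $A$. This proves the first claim.

For the second, let $D\in\Sy^n$ be the difference of two solutions, so that
\[
D=T_kADA^T=T_{k+1}ADA^T,\qquad T_kD=DT_k^T .
\]
By \eqref{eq:Q} and \eqref{eq:front}, $T_k-T_{k+1}=C_{k+1}Q$, and hence $C_{k+1}QADA^T=0$. Since $ADA^T=T_k^{-1}D=DT_k^{-T}$, we get $C_{k+1}QD=0$. Moreover, by \eqref{eq:Q}, the relation $T_kD=DT_k^T$ can be written $QD\Gamma_k^{-1}=\Gamma_k^{-1}DQ$. As $Q$ is nonsingular, it follows that
\begin{equation}\label{eq:kill}
C_{k+1}\Gamma_k^{-1}D=0 .
\end{equation}

Suppose that $D\ne0$. After changing its sign if necessary, the largest eigenvalue $\delta$ of $\Gamma_k^{-1}D$ is positive. Then $\delta\Gamma_k-D\succeq0$ has a nontrivial kernel $\mathcal V$. For $v\in\mathcal V$ we have $v=\delta^{-1}\Gamma_k^{-1}Dv$, so $C_{k+1}v=0$ by \eqref{eq:kill}. Using \eqref{eq:front} and then \eqref{eq:back},
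\[
0=(\delta\Gamma_{k+1}-D)v=T_{k+1}\big(A(\delta\Gamma_k-D)A^T+\delta G\big)v .
\]
The matrix $T_{k+1}$ is invertible, and both terms in the parenthesis are positive semi-definite. Hence $A^Tv\in\mathcal V$ and $B^Tv=0$. So $\mathcal V$ is a nontrivial $A^T$-invariant subspace of $\ker B^T$, which contradicts controllability.
\end{proof}

\begin{theorem}[Identifiability from endpoints]\label{thm:ident}
Under Assumptions~\ref{ass:system} and \ref{ass:horizons}, $(Q,q)$ is identified in each of the following cases:
\begin{enumerate}
\item $r\ge2$ and $Q\succeq0$;
\item $r\ge2$ and $Q$ is nonresonant;
\item $r\ge3$ and $Q$ is nonsingular;
\item $r\ge\mu+2$.
\end{enumerate}
Moreover, for each system and each $k$, the resonant weights lie in a proper algebraic subset of $\Sy^n$.
\end{theorem}

\begin{proof}
Let $(Q',q')$ have the same endpoint maps as $(Q,q)$, and mark the quantities that belong to it by primes. The matrices $T_j$ and $C_j$, $j=k:\nu$, are common to both pairs. It suffices to prove either $\Gamma_k'=\Gamma_k$ or $Q'=Q$. Indeed, each implies the other, by \eqref{eq:Q} and \eqref{eq:tilt}, and then $q'=q$ by \eqref{eq:q}.

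\emph{Case 1.} By \eqref{eq:Q}, $\Gamma_kQ=\Gamma_k'Q'$. Choose state coordinates in which $\Gamma_k=I$, and let $\Theta=(\Gamma_k')^{-1}\succ0$ have largest eigenvalue $\theta$. Since $Q'=\Theta Q$ is symmetric, $\Theta$ commutes with $Q$. Hence $0\preceq Q'\preceq\theta Q$.

Let $x$ be a unit eigenvector of $\Theta$ for $\theta$, and let $u$ attain the minimum in \eqref{eq:variational} for the weight $Q$ and $j=k$. Then $u\ne0$ and $\Hs_k(u;Q)=1$. Applying \eqref{eq:variational} to $Q'$ gives
\[
\theta=x^T\Theta x\le\Hs_k(u;Q')\le\theta\,\Hs_k(u;Q)-(\theta-1)\|u\|^2=\theta-(\theta-1)\|u\|^2 .
\]
Thus $\theta\le1$, that is, $\Gamma_k'\succeq\Gamma_k$. Since $Q'\succeq0$, the two weights can be interchanged, and so $\Gamma_k'=\Gamma_k$.

\emph{Cases 2 and 3.} The matrix $\Gamma_k'$ solves the same linear equations as $\Gamma_k$, so Lemma~\ref{lem:linear} gives $\Gamma_k'=\Gamma_k$.

\emph{Case 4.} By \eqref{eq:Q} and \eqref{eq:front},
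\begin{equation}\label{eq:many}
(C_{k+1}+\cdots+C_{k+\mu})\,Q=T_k-T_{k+\mu},
\end{equation}
and the same holds for $Q'$. It remains to show that the sum is invertible. Let $v$ be in its kernel and put $v_j=\Phi_j^Tv$. By \eqref{eq:front}, $B^Tv_j=0$ for $j=k:k+\mu-1$. For these $j$, \eqref{eq:riccati} gives $v_{j+1}=F_{j+1}^Tv_j=A^Tv_j$. Hence $\mathcal B_\mu^Tv_k=0$, and so $v=0$.

\emph{Genericity.} The resonant weights are the zeros of the rational function $Q\mapsto\det(I-A\otimes F_k)$, so we must show that this function is not identically zero. By a feedback and changes of state and input coordinates, a controllable system becomes a union of chains of pure delays \cite{brunovsky}. Let $Q_0\succ0$ be the weight that is the identity in these coordinates, and take $d=q=0$ and no noise. Every entry of every state is then an entry of $x_0$ or of one of the new inputs. Hence $\sum_{t=1}^kx_t^TQ_0x_t$ is strictly convex in the inputs, and it is minimized when the new inputs vanish. The corresponding closed-loop matrix is nilpotent. For $Q=sQ_0$ and $s\to\infty$, the optimal inputs converge to this minimizer. Therefore $F_k$ tends to a nilpotent matrix and the determinant tends to $1$.
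\end{proof}

\begin{remark}
Two consecutive endpoint maps determine the first closed-loop matrix, $F_k=\Phi_{k-1}^{-1}\Phi_k$. That matrix carries at most $mn$ parameters (cf.~\cite{jlf}). Case~1 uses only the product in the opposite order, $\Phi_k\Phi_{k-1}^{-1}$, and recovers all $n(n+1)/2$ entries of $Q$ even when $m=1$.
\end{remark}

\begin{remark}
The theorem also applies when all demonstrations have the same horizon $\nu$, if the first $r$ states and the last state are observed. The part of a demonstration that starts at time $t$ is optimal for the horizon $\nu-t$, and $\cov(\bm x_t)\succ0$ because the $F_j$ are invertible. Thus, for $\nu\ge\mu+2$, three snapshots per demonstration identify a positive semi-definite weight and four identify a nonsingular one.
\end{remark}

\subsection{Sharpness}

The distinctions in Theorem~\ref{thm:ident} are necessary. In the next theorem $d=q=0$, so that $\phi_j=0$. All the systems satisfy Assumption~\ref{ass:system}, and all the horizons exceed $n$.

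\begin{theorem}[Sharpness]\label{thm:sharp}
\leavevmode
\begin{enumerate}
\item There is a system with $n=2$ and $m=1$ for which two different positive definite weights have the same endpoint map at horizon $3$.
\item There is a system with $n=6$, $m=3$ and $\mu=2$ for which two different negative definite weights in $\F_{10}$ have the same endpoint maps at horizons $9$ and $10$.
\item For each $p\ge1$ there is a system with $n=6p$, $m=3$ and $\mu=2p$ for which two different negative semi-definite weights in $\F_{10p}$ have the same endpoint maps at all the $p+1$ horizons $9p:10p$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part 1 is verified in Section~\ref{sec:regulators}, and part 2 is proved in the Appendix.

For part 3, take $A,B,Q,Q'$ from part 2. Consider the system with state $(z^1,\ldots,z^p)\in(\R^6)^p$ and dynamics
\[
z^1_{t+1}=Az^p_t+Bu_t,\qquad z^i_{t+1}=z^{i-1}_t,\quad i=2:p,
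\]
together with the weights $\diag(Q,0,\ldots,0)$ and $\diag(Q',0,\ldots,0)$. It consists of $p$ copies of the original system that are updated in turn, and each copy is charged once per update. The system matrix is invertible, and the controllability index is $2p$ because each copy needs two updates. The optimal control problem splits into one problem for each copy. If $9p\le j\le10p$, each copy is updated $9$ or $10$ times in $j$ steps. The claim now follows from part 2.
\end{proof}

Taken over all systems, the least sufficient number of consecutive horizons is therefore exactly two for positive semi-definite weights and exactly three for nonsingular weights. For arbitrary well-posed weights and even $\mu$, it lies between $\mu/2+2$ and $\mu+2$.

In the absence of process noise, and if only the listed horizons occur, the two weights in each example give the same distribution of \eqref{eq:data}. No estimator can then distinguish them. If there is process noise with a known covariance, the covariance of the terminal state may carry further information, which we do not use.

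\section{The IOC algorithm}\label{sec:alg}

The proofs of cases 2--4 of Theorem~\ref{thm:ident} are constructive, and we now turn them into an estimator.

\subsection{Construction}

Given $M$ independent copies of \eqref{eq:data}, proceed as follows.
\begin{enumerate}
\item For $j=k-1:\nu$, replace the conditional expectations in \eqref{eq:moments} by averages over the demonstrations of horizon $j$, and solve for $(\hat\Phi_j,\hat\phi_j)$. Compute $\hat T_j$ and $\hat C_j$, $j=k:\nu$, from \eqref{eq:TC}.
\item In case 2, let $\hat\Gamma\in\Sy^n$ be the least-squares solution of \eqref{eq:L1} with the estimated coefficients. In case 3, do the same with all three equations \eqref{eq:linear}. In both cases put
\[
\hat Q=\sym\big(\hat\Gamma^{-1}(I-\hat T_k)\big).
\]
In case 4, put $\hat Q=\sym\big((\hat C_{k+1}+\cdots+\hat C_{k+\mu})^{-1}(\hat T_k-\hat T_{k+\mu})\big)$, and let $\hat\Gamma$ be the matrix $\Gamma_k$ that belongs to $\hat Q$.
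\item Put $\hat q=\hat\Gamma^{-1}\big(\hat T_k(A\hat\phi_{k-1}+d)-\hat\phi_k\big)$.
\end{enumerate}
If one of these operations is undefined, the estimate is set to zero.

\subsection{Statistical consistency analysis}

\begin{theorem}[Consistency and asymptotic normality]\label{thm:stat}
Let Assumptions~\ref{ass:system}--\ref{ass:horizons} hold, together with case 2, 3 or 4 of Theorem~\ref{thm:ident}. Then $(\hat Q,\hat q)\to(Q,q)$ almost surely as $M\to\infty$. If the initial state and the noise terms have finite fourth moments, then $\sqrt M(\hat Q-Q,\hat q-q)$ converges in distribution to a centered, possibly degenerate, Gaussian vector.
\end{theorem}

\begin{proof}
Let $\bm s$ collect the entries of $\mathbf 1_{\{\bm N=j\}}\tilde{\bm y}_{\rm s}\tilde{\bm y}_{\rm s}^T$ and $\mathbf 1_{\{\bm N=j\}}\bm y_{\rm e}\tilde{\bm y}_{\rm s}^T$ for $j=k-1:\nu$. This vector is integrable, and the estimate is a fixed function $\Psi$ of its sample mean.

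Evaluate $\Psi$ at $\E\bm s$. By \eqref{eq:moments}, step 1 returns the true endpoint maps. By Lemma~\ref{lem:linear}, the least-squares problem in step 2 has an injective coefficient map and the solution $\Gamma_k\succ0$. In case 4, the sum in \eqref{eq:many} is invertible and $Q$ lies in the open set $\F_k$. Hence $\Psi(\E\bm s)=(Q,q)$. Moreover, every matrix that is inverted, including that of the normal equations, is nonsingular at this point. So $\Psi$ is smooth in a neighborhood of $\E\bm s$.

The first claim now follows from the strong law of large numbers. Under finite fourth moments $\bm s$ is square integrable, and the second claim follows from the central limit theorem and the delta method \cite[Thm.~3.1]{vaart}.
\end{proof}

\begin{remark}
The closed form does not cover a resonant $Q\succeq0$ with $r=2$. In that case one can minimize $\|T_k(\tilde Q)-\hat T_k\|$ over a compact set of positive semi-definite matrices $\tilde Q$ that contains $Q$. The proof of case~1 shows that $T_k(\cdot)$ is injective on this set. It is also continuous, so any minimizer is strongly consistent. This minimization need not be convex.
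\end{remark}

\subsection{On implementation}

In cases 2 and 3, the algorithm consists of two or three linear regressions and one linear least-squares problem in $n(n+1)/2$ unknowns. Its size does not depend on the horizon, whereas the semidefinite program in \cite{zr} has on the order of $\nu n^2$ variables. On the other hand, the algorithm inverts $\hat\Phi_{k-1}$. For a strongly contracting closed loop and a long horizon, $\Phi_{k-1}$ is small, and many demonstrations will be needed. We make no claim of statistical efficiency.

\section{Examples}\label{sec:examples}

Both examples are exact computations.

\subsection{Two regulators with the same endpoints}\label{sec:regulators}

Let $d=q=0$ and
\[
A=\mat{0&1\\20&18},\quad B=\mat{0\\1},\quad Q=\mat{316&-202\\-202&219},\quad Q'=\mat{406&-182\\-182&189}.
\]
The weights have positive diagonals and determinants $28400$ and $43610$, so both are positive definite. Running \eqref{eq:stationary} with $\eta=0$ backwards from the terminal state shows that $X_j=\Phi_j^{-1}$ satisfies
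\[
Y_{j+1}=QX_j+A^TY_j,\qquad X_{j+1}=A^{-1}(X_j+GY_{j+1}),\qquad X_0=I,\quad Y_0=0 .
\]
For the two weights this gives
\begin{align*}
X_1&=\mat{-11&11\\1&0},& X_2&=\mat{-34&66\\-11&11},& X_3&=\mat{-924&1154\\-34&66},\\
X_1'&=\mat{-10&19/2\\1&0},& X_2'&=\mat{-34&66\\-10&19/2},& X_3'&=\mat{-924&1154\\-34&66}.
\end{align*}
Thus the two agents use different policies, but in three steps they take every initial state to the same terminal state. This proves part 1 of Theorem~\ref{thm:sharp}. Demonstrations of horizon $2$ separate them, as Theorem~\ref{thm:ident} requires.

\subsection{The cost of an evader from initial and final distances}

In the pursuit-evasion example of \cite{zr}, the state is the relative position of the players, $A=I$, $B=bI$ with $b>0$, and $Q\prec0$. Here $F_k$ is similar to $T_k=I-\Gamma_kQ$, which does not have the eigenvalue $1$. Hence every well-posed $Q\prec0$ is nonresonant. All matrices in Proposition~\ref{prop:recursions} are rational functions of $Q$, so they are symmetric and commute. Equation \eqref{eq:L1} reads $(I-T_k)\Gamma_k=b^2T_k(I-\Phi_k\Phi_{k-1})$, and \eqref{eq:Q} gives
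\[
Q=\frac1{b^2}\,(\Phi_k-\Phi_{k-1})^2\,\big[\Phi_k\Phi_{k-1}(I-\Phi_k\Phi_{k-1})\big]^{-1}.
\]
The pursuer can therefore recover the evader's weight from the initial and final relative positions in rounds of two consecutive lengths.

\section{Conclusion}\label{sec:conclusion}

For a known controllable system with invertible system matrix, variation in the planning horizon can replace all intermediate observations in linear-quadratic IOC. For horizons that are not too short, the endpoint maps of two consecutive horizons identify every positive semi-definite weight, and those of three identify every nonsingular well-posed weight. Both numbers are optimal. For singular weights the worst-case number grows linearly in the controllability index, and we have not determined its exact value. Horizons that are not consecutive and an unknown control weight are not treated here.

\appendix
\section{Deferred proof}

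\begin{proof}[Proof of Theorem~\ref{thm:sharp}, part 2]
Let $\alpha\in(0,1)$ be small. We use the system $\xi_{t+1}=-\alpha\xi_{t-1}+u_t$ in $\R^3$, with state $x_t=(\xi_{t-1},\xi_t)$, and a weight built from $U,V\in\Sy^3$:
\[
A=\mat{0&I\\-\alpha I&0},\qquad B=\mat{0\\I},\qquad Q=\mat{U/2&V\\V&U/2}.
\]
Assumption~\ref{ass:system} holds with $\mu=2$. Define
\[
\Pi(s)=\big(\alpha s^2+(1-\alpha)^2\big)I+U+sV,\qquad
\chi(s)=s^6-6s^4+9s^2-2+\alpha(s^4-4s^2+2),
\]
and note that
\begin{equation}\label{eq:chi}
z^6\chi(z+z^{-1})=z^{12}+\alpha z^{10}+\alpha z^2+1 .
\end{equation}
We choose $U,V$ so that $\det\Pi=\alpha^3\chi$, prove that $Q\in\F_{10}$, show that $\Phi_9$ and $\Phi_{10}$ then depend only on $U^{-1}V$, and finally change $Q$ without changing $U^{-1}V$.

\medskip\noindent\emph{Step 1: choice of $U$ and $V$.}
Put $\epsilon=-4\alpha/(1-\alpha)^2$, $g(s)=s^2+4s$ and $h(s)=1+\epsilon s$. At $\alpha=0$, the polynomials
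\[
h^3,\quad sh^2,\quad gh^2,\quad sgh,\quad g^2h,\quad sg^2,\quad g^3
\]
have degrees $0,1,\ldots,6$. For all small $\alpha\ge0$ they therefore form a basis of the polynomials of degree at most $6$. Hence
\begin{equation}\label{eq:expand}
\chi=h^3a(g/h)-s\,h^2b(g/h)
\end{equation}
for a unique monic cubic $a$ and a unique polynomial $b$ of degree at most $2$, both continuous in $\alpha$. At $\alpha=0$, expanding the right-hand side confirms that
\[
a(y)=y^3+42y^2+169y-2,\qquad b(y)=4(3y+13)(y+13).
\]
Since $a(-13)>0>a(-13/3)$, the zeros of $a$ are real and simple and strictly interlace those of $b$. This persists for small $\alpha$.

Denote the zeros of $a$ by $-c_1,-c_2,-c_3$, and let $K=\diag(c_1,c_2,c_3)$. By interlacing, $b(-c_i)/a'(-c_i)>0$. Let $f\in\R^3$ have the square roots of these numbers as entries. Then $\det(yI+K)=a(y)$, and Lagrange interpolation gives $f^T\adj(yI+K)f=b(y)$. Set
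\begin{equation}\label{eq:UV}
U=\alpha K-(1-\alpha)^2I,\qquad V=\epsilon U-\alpha ff^T .
\end{equation}
With this choice $\Pi(s)=\alpha(gI+hK-sff^T)$. The determinant formula for a rank-one update and \eqref{eq:expand} give
\begin{equation}\label{eq:det}
\det\Pi(s)=\alpha^3\chi(s).
\end{equation}

We need two more properties for small $\alpha>0$. First, $Q\to-I/2$ as $\alpha\to0$, so $Q\prec0$ and $U\prec0$. Second, let $K_\perp$ be the compression of $K$ to the plane $f^\perp$. Then $b(y)=\|f\|^2\det(yI+K_\perp)$, so at $\alpha=0$ the eigenvalues of $K_\perp$ are $13/3$ and $13$. Since $g\ge-4$, the matrix $gI+hK_\perp$ is positive definite for all $s\in[-2,2]$ when $\alpha$ is small. Thus $\Pi(s)$ has at least two positive eigenvalues on this interval, and \eqref{eq:det} gives
\begin{equation}\label{eq:nodes}
\Pi(s)\succeq0\quad\text{whenever }s\in[-2,2]\text{ and }\chi(s)=0 .
\end{equation}
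Fix an $\alpha>0$ for which all these properties hold.

\medskip\noindent\emph{Step 2: $Q\in\F_{10}$.}
We use Szeg\H{o} quadrature \cite{jnt}, which states the following. Let $\varphi$ be the monic orthogonal polynomial of degree $\ell$ for a positive weight on the unit circle, and let $\varphi^*(z)=z^\ell\overline{\varphi(1/\bar z)}$. Then $\varphi+\varphi^*$ has $\ell$ simple zeros on the circle. They are the nodes of a quadrature rule with positive weights that is exact for trigonometric polynomials of degree at most $\ell-1$.

For the weight $|1+\alpha z^2|^{-2}$ and $\ell=12$ we have $\varphi(z)=z^{10}(z^2+\alpha)$. Indeed, on the circle $\varphi(z)z^{-i}|1+\alpha z^2|^{-2}=z^{12-i}/(1+\alpha z^2)$, which has mean zero for $i=0:11$. The nodes $z_1,\ldots,z_{12}$ are thus the zeros of \eqref{eq:chi}. Let $\kappa_1,\ldots,\kappa_{12}>0$ be the quadrature weights.

Take $x_0=0$ and inputs $u_{0:9}$, and continue the trajectory with zero input. It decays geometrically, since $A^2=-\alpha I$. Let $\hat u(z)=\sum_tu_tz^t$ and $\hat\xi(z)=\sum_{t\ge1}\xi_tz^{t-1}=\hat u(z)/(1+\alpha z^2)$. Parseval's identity, with $z=e^{\mathrm i\omega}$, gives
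\begin{align*}
\Hs_{10}(u;Q)+\sum_{t>10}x_t^TQx_t
&=\frac1{2\pi}\int_0^{2\pi}\frac{\hat u(z)^*\,\Pi(z+z^{-1})\,\hat u(z)}{|1+\alpha z^2|^2}\,d\omega\\
&=\sum_{i=1}^{12}\kappa_i\,\hat u(z_i)^*\,\Pi(z_i+z_i^{-1})\,\hat u(z_i).
\end{align*}
The second equality holds because the numerator is a trigonometric polynomial of degree at most $9+2=11$. By \eqref{eq:nodes} and $Q\prec0$, we conclude that $\Hs_{10}(u;Q)\ge0$.

Suppose that $\Hs_{10}(u;Q)=0$. Then $x_{11}=0$, so $x_{10}=(\xi_9,\xi_{10})=0$, and $\hat\xi$ is a polynomial of degree at most $7$. Also $\Pi(z_i+z_i^{-1})\hat\xi(z_i)=0$ for all $i$. The vector polynomial $z^2\Pi(z+z^{-1})\hat\xi(z)$ has degree at most $11$ and vanishes at twelve points, so it is zero. By \eqref{eq:det}, $\hat\xi=0$, and hence $u=0$. This proves that $Q\in\F_{10}$.

\medskip\noindent\emph{Step 3: the endpoint maps depend only on $\Lambda=U^{-1}V$.}
Shift time so that the trajectory ends at $t=0$. Since $A$ is invertible, the equations
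\[
x_{t+1}=Ax_t+Bu_t,\qquad u_t=-B^T\lambda_{t+1},\qquad \lambda_t=Qx_t+A^T\lambda_{t+1}
\]
have a unique solution on $\mathbb Z$ with given $x_0=(\xi_{-1},\xi_0)$ and $\lambda_1=0$. By \eqref{eq:stationary}, $x_{-j}=\Phi_j^{-1}x_0$ for $j=1:10$. The second equation and the first block row of the third give
\[
\lambda_t=\big(\tfrac12U\xi_{t-1}+V\xi_t+\alpha u_t,\ -u_{t-1}\big).
\]
The condition $\lambda_1=0$ therefore reads
\begin{equation}\label{eq:terminal}
u_0=0,\qquad \alpha u_1=-\tfrac12U\xi_0-V\xi_1 .
\end{equation}
In particular $\xi_1=-\alpha\xi_{-1}$. The remaining block row gives, for all $t$,
\begin{equation}\label{eq:EL}
\alpha\xi_{t-2}+(1+\alpha^2)\xi_t+\alpha\xi_{t+2}+U\xi_t+V(\xi_{t-1}+\xi_{t+1})=0 .
\end{equation}
This says that $\Pi(\sigma+\sigma^{-1})\xi=0$, where $\sigma$ is the shift. Applying the adjugate of $\Pi(\sigma+\sigma^{-1})$ and using \eqref{eq:det} and \eqref{eq:chi}, we get
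\[
\xi_t+\alpha\xi_{t-2}+\alpha\xi_{t-10}+\xi_{t-12}=0 .
\]
Hence the sequence $\zeta_t=(\xi_{t-10}+\alpha\xi_t)/(1-\alpha^2)$ satisfies
\begin{equation}\label{eq:zeta}
\zeta_{t-2}+\alpha\zeta_t=-\xi_t .
\end{equation}
Being a combination of shifts of $\xi$, it also satisfies \eqref{eq:EL}. By \eqref{eq:zeta}, the first three terms of that equation add up to $-\alpha\xi_t-\xi_{t+2}=-u_{t+1}$. Therefore
\[
U\zeta_t+V(\zeta_{t-1}+\zeta_{t+1})=u_{t+1}.
\]
Take $t=-1$ and $t=0$, insert \eqref{eq:terminal}, eliminate $\zeta_{-2}$ and $\zeta_1$ by \eqref{eq:zeta}, and multiply by $U^{-1}$. The result is
\begin{equation}\label{eq:Lambda}
\zeta_{-1}+(1-\alpha)\Lambda\zeta_0=\Lambda\xi_0,\qquad
\alpha\zeta_0-(1-\alpha)\Lambda\zeta_{-1}=-\tfrac12\xi_0 .
\end{equation}
Since $U\prec0$ and $V$ is symmetric, $\Lambda$ has real eigenvalues, so $\alpha I+(1-\alpha)^2\Lambda^2$ is invertible. Thus \eqref{eq:Lambda} determines $\zeta_{-1}$ and $\zeta_0$, and \eqref{eq:zeta} then determines $\zeta_1$. The definition of $\zeta$ in turn determines $\xi_{-11}$, $\xi_{-10}$ and $\xi_{-9}$, that is, $x_{-10}$ and $x_{-9}$. Only $\alpha$, $\Lambda$ and $x_0$ enter these computations. Consequently, two negative definite weights in $\F_{10}$ of the above block form that satisfy \eqref{eq:det} and have the same $\Lambda$ have the same $\Phi_9$ and $\Phi_{10}$.

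\medskip\noindent\emph{Step 4: the second weight.}
The matrix $U$ is diagonal with distinct entries, and no entry of $f$ vanishes. Hence no proper $U$-invariant subspace contains $f$. In particular, $f$ and $U^{-1}f$ span a plane that is not $U$-invariant. Let $O$ be the orthogonal reflection in this plane. Then $OUO\ne U$.

Let $Q'$ be built from $U'=OUO$ and $V'=OVO$. Then $Q'\ne Q$ and $Q'\prec0$. Replacing each input $u_t$ by $Ou_t$ shows that $Q'\in\F_{10}$, and \eqref{eq:det} holds for $Q'$ because $\Pi'=O\Pi O$. Finally, \eqref{eq:UV} gives $\Lambda=\epsilon I-\alpha(U^{-1}f)f^T$. As $O$ fixes both $f$ and $U^{-1}f$, we have $\Lambda'=O\Lambda O=\Lambda$. By Step 3, $Q$ and $Q'$ have the same endpoint maps at horizons $9$ and $10$.
\end{proof}

\end{document}
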